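\documentclass[10pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\usepackage[most]{tcolorbox}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}

\title{Minimizing Convex Taylor Models of Order $p$: Nearly Linear Time for Odd $p$
and Exponent $p+0.113$ for Even $p$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each iteration of a regularization method with sum-of-squares (SoS) Taylor models minimizes a convex polynomial, formed from a Taylor expansion of order $p\ge3$ in $n$ variables and an even power of the norm. The model has $\Theta(n^p)$ coefficients, while the bounds for minimizing it by semidefinite programming or cutting planes are of order at least $n^{p+1}$. We remove this extra factor $n$ for odd $p$, and most of it for even $p$. We fix $p$, count exact arithmetic operations, and assume that the model is convex and that a bound on its initial level set is known. Let $\cL$ denote a factor logarithmic in $n$, the magnitude of the data and the inverse accuracy. For odd $p$, a deterministic algorithm minimizes the model in $\cO(n^p\cL)$ operations without fast matrix multiplication, which is optimal up to the factor $\cL$. For even $p$, a randomized algorithm that uses fast rectangular matrix multiplication succeeds with probability at least $2/3$ in $\cO(n^{p+0.113}\cL\log\cL)$ operations. It also applies to general convex polynomials of degree $p$. For convex objectives with a known Lipschitz constant of the $p$th derivative, we obtain methods with optimal evaluation complexity that have these exponents of $n$ in their cost per iteration.
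\end{abstract}

\section{Introduction}

We study the arithmetic cost of high-order methods for
\[
\min_{x\in\R^n}f(x),
\]
where the $p$th derivative of $f$ is Lipschitz continuous for some fixed $p\ge3$. At a point $x$, such a method forms the Taylor polynomial
\[
T_p(x,s)=f(x)+\sum_{j=1}^p\frac1{j!}\nabla^jf(x)[s]^j,
\]
adds a regularization term, and takes an approximate minimizer of the sum as its step. The number of derivative evaluations is well understood. An $\epsilon$-stationary point of a nonconvex function can be found with $\cO(\epsilon^{-(p+1)/p})$ evaluations \cite{birgin}, and an $\epsilon$-minimizer of a convex function with $\cO(\epsilon^{-2/(3p+1)})$ evaluations \cite{ms,kovalev}. Both bounds are optimal in high dimension \cite{carmon,arjevani}. Neither counts the work of computing the steps.

Nesterov \cite{nesterov} observed that the regularized model of a convex function is convex when the regularization is large enough. Ahmadi, Chaudhry and Zhang \cite{acz} made the model SoS-convex, also for nonconvex $f$, so that it can be minimized by semidefinite programming (SDP). Cartis and Zhu \cite{cz} placed these \emph{SoS Taylor models} in an adaptive framework, AR$p$+SoS, and gave global evaluation bounds for it. In their conclusion they point out that the bounds leave out the cost of the sub-problem, and that the size of its SDP is an obstacle in high dimension. This leads to our question: \emph{does minimizing such a model have to cost more than reading its $\Theta(n^p)$ coefficients?}

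For $p=3$ it essentially does not. A Bregman gradient method needs logarithmically many model gradients when the regularization exceeds the convexity threshold by a fixed factor \cite{nesterov}. For $p\ge4$ the general tools are more expensive. The SDP in \cite{acz,cz} has a matrix variable with $\Omega(n^{p+1})$ entries. Cutting-plane methods \cite{jlsw} use about $n$ gradients per digit of accuracy, at $\Theta(n^p)$ operations each. We know of no published bound below $n^{p+1}$ for general dense convex models of order $p\ge4$.

Our results concern convex models with a known bound on the initial level set, and they count exact arithmetic operations. The factor $\cL$, defined in \eqref{eq:L}, is logarithmic in $n$, the magnitude of the data and the inverse accuracy.

\begin{enumerate}
\item \textbf{Odd orders take nearly linear time.} For every odd $p$, a deterministic algorithm minimizes the model in $\cO(n^p\cL)$ operations, using only classical linear algebra (Theorem~\ref{thm:odd}). It needs neither an SoS certificate nor any margin above the convexity threshold. Every algorithm must read $\Omega(n^p)$ coefficients, already when $\cL=\cO(\log n)$ (Theorem~\ref{thm:lower}).

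\item \textbf{Even orders do not require a change of basis in the tensor.} For every even $p$, a randomized algorithm succeeds with probability at least $2/3$ in $\cO(n^{p+0.113}\cL\log\cL)$ operations, using fast matrix multiplication (Theorem~\ref{thm:even} and Corollary~\ref{cor:values}). The same holds for general convex polynomials of degree $p$. More precisely, if the matrix product that changes the basis of an order-$p$ tensor has exponent $p+\zeta$, then our exponent is at most $p+\zeta/(1+2\zeta)$. This is strictly smaller unless $\zeta=0$.
\end{enumerate}

As a consequence, the optimal evaluation complexity for convex $f$ with a known Lipschitz constant is attained with these exponents in the cost per iteration (Theorem~\ref{thm:outer}). For odd $p$, the method is then optimal in its number of evaluations and spends only a logarithmic factor more than it takes to read the derivatives. We do not prove a nearly linear bound for even $p$.

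Section~\ref{sec:model} describes the models and the algorithmic framework. Section~\ref{sec:scale} bounds the level sets in the scaling that the algorithm builds. Section~\ref{sec:analysis} proves the complexity bounds, Section~\ref{sec:values} gives their numerical values and the lower bound, and Section~\ref{sec:conclusion} concludes.

Several earlier ideas enter the proofs. Discarding odd-order terms is the basis of Nesterov's third-order solver \cite{nesterov}, and Ahookhosh and Nesterov \cite{ahookhosh} use the even-order Taylor terms as a scaling function for general $p$. We recompute the even part at each inner iterate, as in iterative refinement for $\ell_p$ regression \cite{adil}. Our scaling is an approximate analogue of Lewis's position \cite{lewis}, and its update is related to the fixed-point equation of Gaussian variational approximation \cite{opper}. Dragomir and Nesterov \cite{dragomir} study preconditioners of this kind for quartic forms, and Bullins \cite{bullins} gives a fast method for structured convex quartics. For even $p$ we minimize out a random subspace. This is a form of variable projection \cite{golub}, and we analyze it by a version of the low $M^*$ estimate of convex geometry \cite[Ch.~9]{vershynin}. For quadratics it is close to Nystr\"om preconditioning \cite{frangella}. Among recent works, Slot, Steurer and Wiedmer \cite{slot} prove that convex polynomial programs can be solved approximately in polynomial bit complexity, ter Voert and de Klerk \cite{tervoert} extend the method of \cite{acz}, and Dorn \cite{dorn} determines how many queries to lower-order derivatives are needed when computation is free.

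\section{Convex Taylor Models and the Minimization Framework}
\label{sec:model}

As in \cite{acz,cz}, let $p'$ be the smallest even integer greater than $p$.

\begin{tcolorbox}[breakable,title=Convex models of order $p$]
A \emph{convex model of order $p$} is a convex function $m:\R^n\to\R$ given in the form
\begin{equation}\label{eq:model}
m(s)=T(s)+\frac{\sigma}{p'}\,Q(s)^{p'/2}.
\end{equation}
Here $T$ is a polynomial of degree at most $p$, $Q$ is a nonnegative polynomial of degree at most two, and $\sigma\ge0$.
\end{tcolorbox}

The SoS Taylor models of \cite{cz} have $Q(s)=\|s\|^2$, and $T$ is $T_p(x,\cdot)$ plus a quadratic shift. They are SoS-convex and hence convex. The choice $\sigma=0$ gives all convex polynomials of degree at most $p$. We allow a general $Q$ so that the class is closed under affine substitutions.

\begin{assumption}\label{as:R}
We are given $R>0$ such that $\{s:m(s)\le m(0)\}$ has diameter at most $R$.
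\end{assumption}

For SoS Taylor models with $\sigma>0$, such an $R$ can be read off the coefficients (Corollary~\ref{cor:step}). We fix a minimizer $s_*$, write $m_*=m(s_*)$, and call $s$ an \emph{$\epsilon$-minimizer} if $m(s)\le\min\{m(0),m_*+\epsilon\}$.

Polynomials are stored as dense symmetric tensors. An operation is an exact addition, subtraction, multiplication, division, square root or comparison of reals, or the toss of a fair coin. Constants in $\cO(\cdot)$ depend only on $p$ and on the fixed exponents chosen in Section~\ref{sec:even}. Throughout, $\|\cdot\|$ is the Euclidean or the induced norm, and $g$ is a standard Gaussian vector.

\begin{definition}\textbf{(Gaussian excess and averaged Hessian)}
For $s\in\R^n$ and $C\in\R^{n\times n}$, let
\[
\ell(s,C)=\E\,m(s+Cg)-m(s),\qquad H(s,C)=\E\,\nabla^2m(s+Cg).
\]
\end{definition}

These expectations are computed exactly, without sampling. The next lemma is proved in Appendix~\ref{app:cost}.

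\begin{lemma}\label{lem:cost}
The coefficients of $h\mapsto T(s+h)$, and each of $m(s)$, $\nabla m(s)$, $\ell(s,C)$ and $H(s,C)$, can be computed in $\cO(n^p)$ operations.
\end{lemma}

For an accuracy $\epsilon>0$, put
\begin{equation}\label{eq:L}
\Delta_0=\max\{\epsilon,\ R\|\nabla m(0)\|,\ \ell(0,RI)\},\qquad \cL=2+\log(\Delta_0/\epsilon).
\end{equation}
If $B\ge2$ bounds $n$, $R$, $\sigma$, $1/\epsilon$ and the magnitudes of the coefficients of $T$ and $Q$, then $\cL=\cO(\log B)$. Let $\kappa\ge1$ be the constant of Lemma~\ref{lem:poly} below, and let $\tau=1/(8\kappa)$.

\begin{tcolorbox}[breakable,title=Algorithm 1: Minimization of a convex model]
\textit{Initialization.} Set $s_0=0$, $C=RI$ and $k=0$, and take $\Delta_0$ from \eqref{eq:L}.

\smallskip
\textbf{Step 1: Termination.} If $\Delta_k\le\epsilon$, return $s_k$.

\smallskip
\textbf{Step 2: Scaling.} While $\ell(s_k,C)>\Delta_k$, perform the update
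\begin{equation}\label{eq:update}
A=C^TH(s_k,C)\,C,\qquad \Pi=A\Big(A+\frac{\tr A}{n}I\Big)^{-1},\qquad C\leftarrow C(I-\tau\Pi).
\end{equation}
Denote the final matrix by $C_k$.

\smallskip
\textbf{Step 3: Descent.} Set $\Delta_{k+1}=(1-\tau)\Delta_k$ and find $s_{k+1}$ such that
\begin{equation}\label{eq:descent}
m(s_{k+1})\le m(s_k),\qquad m(s_{k+1})-m_*\le\Delta_{k+1}.
\end{equation}
Increase $k$ by one and go to Step 1.
\end{tcolorbox}

Convexity gives $m(0)-m_*\le R\|\nabla m(0)\|\le\Delta_0$. Hence, if \eqref{eq:descent} always holds, the algorithm returns an $\epsilon$-minimizer after $\cO(\cL)$ iterations. Section~\ref{sec:analysis} gives two implementations of Step~3.

\begin{remark}\textbf{(Role of the scaling)}
The matrix $C_k$ defines coordinates in which Step 3 is well conditioned. We never rewrite the order-$p$ tensor in these coordinates. That would require multiplying an $n^{p-1}\times n$ matrix by an $n\times n$ matrix.
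\end{remark}

\section{A Uniform Bound on the Scaled Level Sets}
\label{sec:scale}

Step 2 shrinks $C$ until a Gaussian perturbation changes the model by at most $\Delta_k$ on average. We show that this takes few updates, and that the current level set still has radius $\cO(\sqrt n)$ in the new coordinates.

\begin{lemma}\label{lem:poly}\textbf{(Inequalities for convex polynomials)}
There is a computable $\kappa\ge1$, depending only on $p$, with the following property. Let $\phi$ be a nonnegative convex polynomial of degree at most $p'$, in any number of variables, with $\phi(0)=0$. Then, for all vectors $u,v$,
\begin{align}
\phi(au+bv)&\le\kappa\max\{1,|a|,|b|\}^{p'}\big(\phi(u)+\phi(v)\big)&&(a,b\in\R),\label{eq:growth}\\
\nabla^2\phi(u+tv)[v]^2&\le\kappa\big(\phi(u)+\phi(v)\big)&&(|t|\le1).\label{eq:hess}
\end{align}
\end{lemma}

\begin{proof}
Let $W(a,b)=\phi(au+bv)$. By convexity, $0\le W\le\phi(u)+\phi(v)$ on the triangle $a,b\ge0$, $a+b\le1$. Lagrange interpolation at the points $(i/p',j/p')$ of this triangle writes each coefficient of $W$ as a fixed rational combination of these values. The absolute values of the coefficients therefore sum to at most $c_p(\phi(u)+\phi(v))$, for a computable $c_p\ge1$. The left side of \eqref{eq:hess} is $\partial_b^2W(1,t)$, so both bounds hold with $\kappa=(p')^2c_p$.
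\end{proof}

Until Lemma~\ref{lem:curv}, we write $\phi(h)=m(s_*+h)-m_*$.

\begin{remark}
Taking $u=v=-s_*$ and $t=0$ in \eqref{eq:hess} gives $m(0)-m_*\ge\nabla^2m(0)[s_*]^2/(2\kappa)$. An estimate of this form is proved for $3\le p\le5$ in \cite[Sec.~4.1]{cz}, and related inequalities appear in \cite{acz,slot}. We need the version with two independent vectors.
\end{remark}

\begin{lemma}\label{lem:update}\textbf{(Effect of one update)}
Let $C$ be invertible, and suppose that $\ell:=\ell(s,C)>0$ and $m(s)-m_*\le\ell$. Then the update \eqref{eq:update} at $s$ gives an invertible matrix $C_+$ with
\begin{equation}\label{eq:shrink}
\ell(s,C_+)\le(1-\tau/4)\,\ell.
\end{equation}
Moreover, if $0<\Delta\le\ell$ and $\phi(h)\le\Delta$, then
\begin{equation}\label{eq:length}
\|C_+^{-1}h\|^2\le\|C^{-1}h\|^2+3\kappa^2n\,(\Delta/\ell)^{2/p'}.
\end{equation}
\end{lemma}

\begin{proof}
The function $\ell(s,\cdot)$ is a convex polynomial of degree at most $p'$ in the matrix entries. It vanishes at $0$ and is nonnegative by Jensen's inequality. By Gaussian integration by parts, its derivative at $C$ along $CX$ is
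\[
\E\,\nabla m(s+Cg)^TCXg=\tr(AX).
\]
Convexity and the choice $X=I$ give $\tr A\ge\ell>0$. Since $A\succeq0$, the matrix $\Pi$ is well defined and satisfies
\[
0\preceq\Pi\preceq I,\qquad \Pi\preceq\frac{n}{\tr A}A\preceq\frac n\ell A.
\]
In particular, $C_+$ is invertible. If $a_i$ are the eigenvalues of $A$, the Cauchy--Schwarz inequality gives
\[
\tr(A\Pi)=\sum_i\frac{a_i^2}{a_i+\tr A/n}\ge\frac{(\tr A)^2}{2\tr A}\ge\frac\ell2.
\]
Let $g'$ be an independent copy of $g$. Then $\Pi g+(I-\Pi^2)^{1/2}g'$ is standard Gaussian, and Jensen's inequality in $g'$ gives $\ell(s,C\Pi)\le\ell$. Apply \eqref{eq:hess} to $\ell(s,\cdot)$ with $u=C$ and $v=C\Pi$. It shows that $t\mapsto\ell(s,C-tC\Pi)$ has second derivative at most $2\kappa\ell$ on $[0,1]$. Hence $\ell(s,C_+)\le(1-\tau/2+\kappa\tau^2)\ell$, which implies \eqref{eq:shrink}.

Since $\tau\le1/8$, we have $(I-\tau\Pi)^{-2}\preceq I+\Pi\preceq I+(n/\ell)A$. Therefore
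\[
\|C_+^{-1}h\|^2\le\|C^{-1}h\|^2+\frac n\ell\,H(s,C)[h]^2.
\]
Let $t=(\ell/\Delta)^{1/p'}\ge1$. By \eqref{eq:growth}, $\phi(th)\le\kappa\ell$. Also $\E\,\phi(s-s_*+Cg)=\ell+m(s)-m_*\le2\ell$. Thus \eqref{eq:hess} gives
\[
t^2H(s,C)[h]^2\le\kappa(2\ell+\kappa\ell)\le3\kappa^2\ell,
\]
and \eqref{eq:length} follows.
\end{proof}

\begin{tcolorbox}[breakable]
\begin{theorem}\label{thm:scale}\textbf{(Uniform bound on the scaled level sets)}
Let $m$ be a convex model satisfying Assumption~\ref{as:R}, and suppose that \eqref{eq:descent} held in all iterations before $k$. Then Step 2 of iteration $k$ takes $\cO(n^p)$ operations, $\ell(s_k,C_k)\le\Delta_k$, and
\begin{equation}\label{eq:rho}
m(y)\le m(s_k)\quad\Longrightarrow\quad\|C_k^{-1}(y-s_k)\|\le\rho:=\frac{8\kappa p'}{\tau}\sqrt n.
\end{equation}
\end{theorem}
\end{tcolorbox}

\begin{proof}
No update occurs for $k=0$. For $k\ge1$, write $h_j=s_j-s_*$ and $\xi=C_{k-1}g$. Two applications of \eqref{eq:growth} give
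\begin{align*}
\E\,\phi(\xi)&\le\kappa\big(\E\,\phi(h_{k-1}+\xi)+\phi(h_{k-1})\big)\le3\kappa\Delta_{k-1},\\
\ell(s_k,C_{k-1})&\le\E\,\phi(h_k+\xi)\le4\kappa^2\Delta_{k-1}.
\end{align*}
By \eqref{eq:shrink}, $\cO(1)$ updates bring the excess down to $\Delta_k$. Each costs $\cO(n^p+n^3)=\cO(n^p)$.

Let $m(y)\le m(s_k)$ and $h=y-s_*$. Then $\phi(h)\le\Delta_k$, and $\|C^{-1}h\|\le1$ for the initial matrix $C=RI$. We sum \eqref{eq:length}, with $\Delta=\Delta_k$, over all updates so far. Number the updates of iteration $j\le k$ backwards by $i=0,1,\dots$. By \eqref{eq:shrink}, update $i$ starts with $\ell\ge(1-\tau/4)^{-i}\Delta_j$. Hence
\[
(\Delta_k/\ell)^{2/p'}\le\chi^{\,i+k-j},\qquad\text{where }\chi=(1-\tau/4)^{2/p'}\le1-\frac{\tau}{2p'}.
\]
Summing over $i$ and $j$ yields
\[
\|C_k^{-1}h\|^2\le1+\frac{3\kappa^2n}{(1-\chi)^2}\le1+\frac{12\kappa^2(p')^2n}{\tau^2}\le\frac{\rho^2}4.
\]
The same bound holds for $h=s_k-s_*$, and the triangle inequality gives \eqref{eq:rho}.
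\end{proof}

The bound on the Gaussian excess controls curvature at all points at once. For even $p$, it will matter that the supremum below is inside the expectation.

\begin{lemma}\label{lem:curv}\textbf{(Uniform curvature bound)}
Let $F$ be a convex polynomial of degree at most $p'$ that attains its minimum $F_*\ge-1$. Suppose that $F(0)=0$ and $\E F(g)\le2$, and put $\psi=1+F-F_*$. Then
\[
\E\sup_{y\in\R^n}\frac{\nabla^2F(y)[g]^2}{\psi(y)}\le5\kappa^2.
\]
In particular, $\nabla^2F(y)\preceq5\kappa^2\psi(y)I$ for all $y$.
\end{lemma}

\begin{proof}
Let $w_*$ be a minimizer and $\phi_F(h)=F(w_*+h)-F_*$. By \eqref{eq:growth},
\[
\E\,\phi_F(g)\le\kappa\big(\E\,\phi_F(g-w_*)+\phi_F(-w_*)\big)\le4\kappa.
\]
By \eqref{eq:hess}, $\nabla^2F(y)[g]^2\le\kappa\psi(y)(1+\phi_F(g))$ for all $y$. This proves the first claim. The second follows from $\E\,\nabla^2F(y)[g]^2=\tr\nabla^2F(y)$.
\end{proof}

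\section{Convergence and Complexity Analysis}
\label{sec:analysis}

By Section~\ref{sec:scale}, Step 3 is a problem with curvature $\cO(1)$ and radius $\cO(\sqrt n)$. An accelerated gradient method solves it with $\cO(\sqrt n)$ gradients. For odd $p$ we make each gradient cheaper, and for even $p$ we reduce their number. Both arguments use the following form of the accelerated method with inexact gradients (compare \cite{daspremont}). It is proved in Appendix~\ref{app:acc}.

\begin{lemma}\label{lem:acc}\textbf{(Accelerated descent)}
Let $\Psi$ be convex and twice continuously differentiable, with a minimizer of norm at most $\rho$ and minimum value $\Psi_*$. Suppose that
\[
\Psi(0)-\Psi_*\le1,\qquad\nabla^2\Psi\preceq\lambda(1+\Psi-\Psi_*)I
\]
for a known $\lambda>0$. Then $\log(1+\Psi-\Psi_*)$ is $\sqrt\lambda$-Lipschitz. Moreover, a point $\bar w$ with $\Psi(\bar w)-\Psi_*\le\tau$ can be computed from $\cO(1+\rho\sqrt\lambda)$ gradients, each with error at most $\tau/(8\rho)$, and $\cO(n)$ further operations per gradient. The query points and $\bar w$ have norm at most $\rho$.
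\end{lemma}

In the next two subsections we fix an iteration and write $s$, $C$, $\Delta$ for $s_k$, $C_k$, $\Delta_k$.

\subsection{Nearly Linear Complexity for Odd $p$}

Define the \emph{symmetrized model}
\begin{equation}\label{eq:q}
q(h)=\nabla m(s)^Th+m(s+h)+m(s-h)-2m(s).
\end{equation}
It is convex, and its only term of odd degree is the linear one.

\begin{lemma}\label{lem:sym}\textbf{(Decrease of the symmetrized model)}
For all $h$, $q(h)\ge m(s+h)-m(s)$. Moreover, $q$ attains its minimum, and $\min q\le-2\tau(m(s)-m_*)$.
\end{lemma}

\begin{proof}
Let $D(h)=m(s+h)-m(s)-\nabla m(s)^Th\ge0$. Then $q(h)=m(s+h)-m(s)+D(-h)$. This gives the first claim and shows that $\{q\le0\}$ is compact.

Put $u=s-s_*$ and $\gamma=\phi(u)=m(s)-m_*$. For $t\in[0,1]$, inequality \eqref{eq:hess} with $v=u$ gives $D(tu)\le\kappa t^2\gamma$. Convexity gives $m(s-tu)-m(s)\le-t\gamma$. Thus $q(-tu)\le(-t+\kappa t^2)\gamma$, and we take $t=1/(2\kappa)$.
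\end{proof}

\begin{tcolorbox}[breakable]
\begin{theorem}\label{thm:odd}\textbf{(Deterministic complexity bound)}
Let $m$ be a convex model of order $p\ge3$ satisfying Assumption~\ref{as:R}. An $\epsilon$-minimizer can be computed deterministically, without fast matrix multiplication, in
\[
\cO(n^p\cL)\text{ operations if $p$ is odd},\qquad\cO(n^{p+1/2}\cL)\text{ operations if $p$ is even}.
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
To implement Step 3, let $\Psi(w)=q(Cw)/\Delta$. Then $\Psi(0)=0$ and $\E\Psi(g)=2\ell(s,C)/\Delta\le2$. Lemma~\ref{lem:sym} gives $\Psi_*\ge-1$. It also gives $m(s+Cw)\le m(s)$ at any minimizer $w$ of $\Psi$, so $\|w\|\le\rho$ by \eqref{eq:rho}. By Lemma~\ref{lem:curv}, we may apply Lemma~\ref{lem:acc} with $\lambda=5\kappa^2$. After $\cO(\sqrt n)$ gradients we have $h=C\bar w$ with $q(h)\le\min q+\tau\Delta$. Hence
\[
m(s+h)-m_*\le(1-2\tau)(m(s)-m_*)+\tau\Delta\le(1-\tau)\Delta.
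\]
The better of $s$ and $s+h$ satisfies \eqref{eq:descent}.

Let $d=2\lfloor p/2\rfloor\ge2$. The polynomial $T(s+h)+T(s-h)$ is even in $h$, so it has degree at most $d$. We compute its coefficients and $\nabla m(s)$ once, in $\cO(n^p)$ operations. Each gradient of $\Psi$ then costs $\cO(n^d)$, because the terms containing $Q$ and the products with $C$ and $C^T$ cost $\cO(n^2)$. With Theorem~\ref{thm:scale}, an iteration costs $\cO(n^p+n^{d+1/2})$. There are $\cO(\cL)$ iterations.
\end{proof}

\begin{remark}
For odd $p\ge5$, one could instead minimize $q$ by cutting planes, at the price of further logarithmic factors. The scaling gives a single logarithm here, and it is essential in what follows.
\end{remark}

\subsection{Improved Complexity for Even $p$}
\label{sec:even}

For even $p$, the order-$p$ tensor survives in \eqref{eq:q}. We therefore work with
\[
F(w)=\frac{m(s+Cw)-m(s)}{\Delta}.
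\]
This function satisfies the hypotheses of Lemma~\ref{lem:curv}, whose notation $F_*$ and $\psi$ we keep. By \eqref{eq:rho}, it has a minimizer $w_*$ with $\|w_*\|\le\rho$. For $1\le r\le n$, let $G\in\R^{n\times r}$ have independent uniform $\pm1$ entries, and define
\begin{equation}\label{eq:elim}
P_w(z)=F(w+Gz)+\tfrac12\|z\|^2,\qquad\Psi(w)=\min_{z\in\R^r}P_w(z).
\end{equation}
The function $\Psi$ is convex and $F_*\le\Psi\le F$. Hence $w_*$ minimizes $\Psi$, $\Psi_*=F_*$, and $\Psi(0)-\Psi_*\le1$. By strong convexity and the implicit function theorem, the minimizer $z(w)$ in \eqref{eq:elim} is unique and smooth. It satisfies
\begin{equation}\label{eq:envelope}
\nabla\Psi(w)=\nabla F(w+Gz(w)),\qquad z(w)=-G^T\nabla\Psi(w).
\end{equation}

The directions in which $F$ has large curvature vary from point to point. Nevertheless, a single random subspace lowers the curvature bound by a factor of order $r$ everywhere. To prove this we use the matrix deviation inequality \cite[Thm.~9.1.1]{vershynin}. It states that there is an absolute constant $c_0$ such that, for every bounded $S\subset\R^n$,
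\begin{equation}\label{eq:dev}
\E\sup_{a\in S}\Big|\|G^Ta\|-\sqrt r\,\|a\|\Big|\le c_0\,\E\sup_{a\in S}|a^Tg|.
\end{equation}

\begin{lemma}\label{lem:elim}\textbf{(Curvature after elimination)}
With probability at least $3/4$,
\[
\nabla^2\Psi(w)\preceq\frac{(1+9c_0\kappa)^2}{r}\,\big(1+\Psi(w)-\Psi_*\big)I\qquad\text{for all }w\in\R^n.
\]
\end{lemma}

\begin{proof}
Consider the set
\[
S=\big\{\nabla^2F(y)u:\ y,u\in\R^n,\ \psi(y)\,\nabla^2F(y)[u]^2\le1\big\},
\]
which does not depend on $G$. It is bounded by Lemma~\ref{lem:curv}. The Cauchy--Schwarz inequality for the form $\nabla^2F(y)$, followed by the same lemma, gives
\[
\E\sup_{a\in S}|a^Tg|\le\E\sup_y\Big(\frac{\nabla^2F(y)[g]^2}{\psi(y)}\Big)^{1/2}\le\sqrt5\,\kappa.
\]
By \eqref{eq:dev} and Markov's inequality, with probability at least $3/4$,
\begin{equation}\label{eq:event}
\sqrt r\,\|a\|\le\|G^Ta\|+9c_0\kappa\qquad\text{for all }a\in S.
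\end{equation}

Assume \eqref{eq:event}. Fix $w$, put $y=w+Gz(w)$, and let $v$ be a unit eigenvector of $\nabla^2\Psi(w)$ with eigenvalue $\nu>0$. Let $\dot z$ be the derivative of $z(\cdot)$ at $w$ along $v$, and let $u=v+G\dot z$. Differentiating \eqref{eq:envelope} gives
\[
\nu v=\nabla^2F(y)u,\qquad\dot z=-\nu G^Tv.
\]
Therefore
\[
\nu=(u-G\dot z)^T(\nu v)=\nabla^2F(y)[u]^2+\|\dot z\|^2.
\]
It follows that $a=\nu v/\sqrt{\nu\psi(y)}$ belongs to $S$, and that $\|G^Ta\|=\|\dot z\|/\sqrt{\nu\psi(y)}\le1$. By \eqref{eq:event}, $r\nu/\psi(y)\le(1+9c_0\kappa)^2$. Finally, $F(y)\le\Psi(w)$ gives $\psi(y)\le1+\Psi(w)-\Psi_*$.
\end{proof}

Let $\omega(a,b,c)$ be the infimum of all $t$ such that an $\lceil n^a\rceil\times\lceil n^b\rceil$ matrix can be multiplied by an $\lceil n^b\rceil\times\lceil n^c\rceil$ matrix in $\cO(n^t)$ operations. Define
\[
\theta_p(\beta)=\max\Big\{\omega(p-1,1,\beta),\ p+\frac{1-\beta}2\Big\},\qquad\theta_p=\inf_{0<\beta<1}\theta_p(\beta).
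\]

\begin{tcolorbox}[breakable]
\begin{theorem}\label{thm:even}\textbf{(Randomized complexity bound)}
Fix an even $p\ge4$ and $\eta>0$. Given a convex model of order $p$ satisfying Assumption~\ref{as:R}, a randomized algorithm returns an $\epsilon$-minimizer with probability at least $2/3$ in
\[
\cO\big(n^{\theta_p+\eta}\,\cL\log\cL\big)\text{ operations}.
\]
\end{theorem}
\end{tcolorbox}

\begin{proof}
Call $t$ \emph{admissible} if the statement holds for every $\eta>0$ with $t$ in place of $\theta_p$. By Theorem~\ref{thm:odd}, $p+1/2$ is admissible. Fix $\beta\in(0,1)$. We show that if $t$ is admissible, then so is
\begin{equation}\label{eq:rec}
\max\Big\{\theta_p(\beta),\ \frac{1-\beta}2+\beta t\Big\}.
\end{equation}
The second expression contracts $t$ towards $1/2$, and $1/2<\theta_p(\beta)$. Finitely many applications of \eqref{eq:rec} therefore reach $\theta_p(\beta)$, which proves the theorem.

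We implement Step 3 by independent trials. A trial draws $G$ with $r=\lceil n^\beta\rceil$ and applies Lemma~\ref{lem:acc} to the function $\Psi$ in \eqref{eq:elim}, with $\lambda=(1+9c_0\kappa)^2/r$. This takes $\cO(\sqrt{n/r})$ gradients. For each gradient we minimize $P_w$ by the algorithm with exponent $t$ and use \eqref{eq:envelope}.

\smallskip\noindent\textit{Forming the inner problems.}
Each $P_w$ is a convex model of order $p$ in $r$ variables. Let $U=CG$, and let $T^{(p)}$ be the homogeneous part of $T$ of degree $p$. Translation does not change this part, so
\[
T(s+Cw+h)=T^{(p)}(h)+T_w^-(h),\qquad\deg T_w^-\le p-1.
\]
We compute the coefficients of $z\mapsto T^{(p)}(Uz)$ once per trial, by multiplying each mode of the tensor by $U$. These are $p$ products, each no larger than an $n^{p-1}\times n$ matrix times an $n\times r$ matrix. For each $w$, we compute $T_w^-$ in $\cO(n^p)$ operations. Substituting $h=Uz$ into $T_w^-$ and into the translate of $Q$ costs $\cO(rn^{p-1})$ by classical multiplication. Thus each inner problem is formed in $\cO(n^p)$ further operations.

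\smallskip\noindent\textit{Accuracy of the inner problems.}
By Lemma~\ref{lem:curv} and the first claim of Lemma~\ref{lem:acc}, $\log\psi$ is $\sqrt5\kappa$-Lipschitz. Since $\psi(0)\le2$, we have $\psi=\cO(1)$ on the unit ball. On each line through the origin, $\psi$ is a polynomial of degree at most $p'$. Together with the same two lemmas, this gives
\begin{equation}\label{eq:polybound}
\psi(y)+\|\nabla F(y)\|+\|\nabla^2F(y)\|=\cO\big((1+\|y\|)^{p'}\big).
\end{equation}
The function $P_w$ is $1$-strongly convex, so it satisfies Assumption~\ref{as:R} with $R=1+2\|\nabla P_w(0)\|$. We have $\|w\|\le\rho$ and $\|G\|\le n$. By \eqref{eq:polybound}, this $R$ and the corresponding $\Delta_0$ are at most $(2n)^{\cO(1)}$.

We request the accuracy $(2n)^{-c}$ for a large constant $c$. The factor $\cL$ of the inner problem is then $\cO(\log2n)$, and its solution $\tilde z$ satisfies $\|\tilde z-z(w)\|^2\le2(2n)^{-c}$. By \eqref{eq:envelope} and \eqref{eq:polybound}, for $c$ large enough,
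\[
\|\nabla F(w+G\tilde z)-\nabla\Psi(w)\|\le\frac{\tau}{8\rho},\qquad F(w+G\tilde z)\le\Psi(w)+\tau.
\]
The first bound is the one required by Lemma~\ref{lem:acc}. The second, applied in one last inner solve at $\bar w$, gives a point with $F\le F_*+2\tau\le F_*+1-\tau$. The corresponding point in the original coordinates has gap at most $(1-\tau)\Delta$.

\smallskip\noindent\textit{Probability and cost.}
We repeat each inner solve $\cO(\log2n)$ times and keep the point of least value. Then all inner solves of a trial succeed with probability at least $3/4$. By Lemma~\ref{lem:elim}, the trial succeeds with probability at least $1/2$. In each iteration we run $\cO(\log\cL)$ trials and keep the best among their outputs and $s_k$. Then \eqref{eq:descent} holds in all iterations with probability at least $2/3$. For any fixed $\eta'>0$, a trial costs
\[
\cO\Big(n^{\omega(p-1,1,\beta)+\eta'}+\sqrt{n/r}\,\big(n^p+r^{t+\eta'}\log^3(2n)\big)\Big).
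\]
Step 2 adds $\cO(n^p)$ per iteration as long as \eqref{eq:descent} holds, and we stop any run that exceeds the resulting budget. This shows that \eqref{eq:rec} is admissible.
\end{proof}

Corollary~\ref{cor:values} below shows that $\theta_p\le p+0.1125$. We use the exponent $p+0.113$ in the rest of this section.

\subsection{Overall Complexity of High-Order Methods}

We first convert accuracy in value into the usual termination condition for a step.

\begin{corollary}\label{cor:step}\textbf{(Cost of a step)}
Let $m$ be a convex model with $Q(s)=\|s\|^2$, $\sigma>0$ and $\nabla m(0)\ne0$, and let $\vartheta>0$. Let $B\ge2$ bound $n$, $\sigma$, $1/\sigma$, $1/\vartheta$, $1/\|\nabla m(0)\|$ and the magnitudes of the nonconstant coefficients of $T$. Then a step $s$ with
\begin{equation}\label{eq:stop}
m(s)<m(0),\qquad\|\nabla m(s)\|\le\vartheta\min\{\|s\|^p,\|s\|^{p'-1}\}
\end{equation}
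can be computed in $\cO(n^p\log B)$ operations for odd $p$. For even $p$, the expected number of operations is $\cO(n^{p+0.113}\log B\,\log(2+\log B))$.
\end{corollary}

\begin{proof}
For $\|s\|\ge1$ we have $|T(s)-T(0)|\le B^{\cO(1)}\|s\|^p$. Since $p'>p$, Assumption~\ref{as:R} holds with a computable $R=B^{\cO(1)}$. On the ball of radius $R+1$, the gradient and Hessian of $m$ are bounded by some $M=B^{\cO(1)}$. Comparing $s$ with $s-\nabla m(s)/M$ gives
\[
\|\nabla m(s)\|^2\le2M(m(s)-m_*)\qquad(\|s\|\le R).
\]
If also $\|\nabla m(s)\|\le\|\nabla m(0)\|/2$, then $\|s\|\ge\|\nabla m(0)\|/(2M)$. Hence every $\epsilon$-minimizer satisfies \eqref{eq:stop} for a suitable $\epsilon=B^{-\cO(1)}$. Apply Theorem~\ref{thm:odd} for odd $p$. For even $p$, repeat the algorithm of Theorem~\ref{thm:even} until \eqref{eq:stop} holds.
\end{proof}

\begin{remark}\textbf{(Avoiding both semidefinite programs)}
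Condition \eqref{eq:stop} implies the inexact step condition suggested in \cite[Sec.~2]{cz}. AR$p$+SoS also solves a second SDP, to find the least $\bar\sigma$ that makes the model SoS-convex. For odd $p$ this can be avoided too. Run the deterministic solver for its prescribed budget, aborting on any undefined operation, and test \eqref{eq:stop}. Failure proves that the model is nonconvex, so that $\sigma<\bar\sigma$. Doubling $\sigma$ after each failure, starting from $\sigma_0>0$, therefore yields \eqref{eq:stop} with $\sigma\le\max\{\sigma_0,2\bar\sigma\}$.
\end{remark}

\begin{assumption}\label{as:L}
The function $f$ is $p$ times continuously differentiable, and we are given $L>0$ with $\|\nabla^pf(x)-\nabla^pf(y)\|\le(p-1)!\,L\|x-y\|$ for all $x,y$.
\end{assumption}

Write $W_p(B)=n^p\log B$ for odd $p$, and $W_p(B)=n^{p+0.113}\log^2B$ for even $p$. For even $p$, the costs below are expected costs.

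\begin{lemma}\label{lem:prox}\textbf{(An approximate proximal step)}
Let $f$ be convex, let Assumption~\ref{as:L} hold, and suppose that $\nabla f(x)\ne0$. Let $B\ge2$ bound $n$, $L$, $1/L$, $1/\|\nabla f(x)\|$ and $\|\nabla^jf(x)\|$ for $1\le j\le p$. From these derivatives, $\cO(W_p(B))$ operations give $s\ne0$ and $\lambda>0$ such that
\begin{align}
\|\nabla f(x+s)+\lambda s\|&\le\tfrac12\lambda\|s\|,\label{eq:ms}\\
2L\|s\|^{p-1}\le\lambda&\le13L\|s\|^{p-1}.\label{eq:move}
\end{align}
\end{lemma}

\begin{proof}
By Taylor's theorem, the gradient and Hessian of $T_p(x,\cdot)$ at $s$ differ from those of $f$ at $x+s$ by at most $L\|s\|^p/p$ and $L\|s\|^{p-1}$, respectively. For a parameter $b>0$, define
\begin{align*}
\text{odd }p:\quad&m(s)=T_p(x,s)+\tfrac{2L}{p+1}\|s\|^{p+1},&\lambda(s)&=2L\|s\|^{p-1},\\
\text{even }p:\quad&m(s)=T_p(x,s)+\tfrac{Lb}{p}\|s\|^p+\tfrac{L}{(p+2)b}\|s\|^{p+2},&\lambda(s)&=L\big(b\|s\|^{p-2}+\|s\|^p/b\big).
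\end{align*}
In both cases $\lambda(s)\ge2L\|s\|^{p-1}$. The regularization has gradient $\lambda(s)s$ and Hessian at least $\lambda(s)I$. Hence $m$ is a convex model of order $p$. A step satisfying \eqref{eq:stop} with $\vartheta=L/2$ has $\|\nabla f(x+s)+\lambda(s)s\|\le L\|s\|^p$, which gives \eqref{eq:ms}. This completes the proof for odd $p$.

For even $p$ it remains to choose $b$. Let $t(b)$ be the length of the step computed with parameter $b$. Monotonicity of $\nabla f$ and \eqref{eq:ms} give $\nabla f(x)^Ts\le-\lambda\|s\|^2/2$. Thus $Lt(b)^p\le\|\nabla f(x)\|$, and $t(b)\le b$ whenever $b\ge B^2$. If instead $t(b)\le b\le1$, then $\lambda\le2L$, and \eqref{eq:stop} gives $\|\nabla f(x)\|\le B^{\cO(1)}b$. Thus $t(b)>b$ whenever $b\le B^{-c}$, for a constant $c$. Bisection over powers of two therefore finds, in $\cO(\log(2+\log B))$ solves, a value $b$ with
\[
t_1:=t(b)>b,\qquad t_2:=t(2b)\le2b.
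\]

Let $(u_1,\lambda_1)$ and $(u_2,\lambda_2)$ be the corresponding steps and multipliers. Suppose that $t_1>12b$. Then $\lambda_1\ge2L(2b)^{p-1}\ge\lambda_2$. By monotonicity and \eqref{eq:ms},
\[
0\le\big(\nabla f(x+u_1)-\nabla f(x+u_2)\big)^T(u_1-u_2)\le-\tfrac12\lambda_1t_1^2+\tfrac32(\lambda_1+\lambda_2)t_1t_2.
\]
This gives $t_1\le6t_2\le12b$, a contradiction. Hence $b<t_1\le12b$, and $(u_1,\lambda_1)$ satisfies \eqref{eq:move}.
\end{proof}

\begin{tcolorbox}[breakable]
\begin{theorem}\label{thm:outer}\textbf{(Evaluations and operations)}
Let $p\ge3$ and $\epsilon_f>0$, and let Assumption~\ref{as:L} hold.
\begin{enumerate}
\item[(i)] Suppose that $f$ is convex and has a minimizer within a known distance $D$ of $x_0$. Then a point with $f(x)-\min f\le\epsilon_f$ can be found in
\[
\cO\Big(1+\big(LD^{p+1}/\epsilon_f\big)^{2/(3p+1)}\Big)\text{ iterations}.
\]
\item[(ii)] Suppose that $f\ge f_{\rm low}$ and $\nabla^2f\succeq-\mu I$ everywhere, for a known $\mu\ge0$. Then a point with $\|\nabla f(x)\|\le\epsilon_f$ can be found in
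\[
\cO\Big(1+(f(x_0)-f_{\rm low})\big(L^{1/p}\epsilon_f^{-(p+1)/p}+\mu\,\epsilon_f^{-2}\big)\Big)\text{ iterations}.
\]
\end{enumerate}
An iteration evaluates the derivatives up to order $p$ at one point $x$, evaluates at most one further gradient, and performs $\cO(W_p(B))$ operations. Here $B\ge2$ bounds $n$, $L$, $1/L$, $1/\epsilon_f$, $\|x-x_0\|$, the norms of the derivatives at $x$, and $D$ in (i) or $\mu$ in (ii).
\end{theorem}
\end{tcolorbox}

\begin{proof}
(i) We use \cite[Thm.~1]{ms}. Suppose that an oracle returns, for each query $x$, a pair satisfying \eqref{eq:ms} and $\lambda\le K\|s\|^{p-1}$. That theorem gives a method which reaches error $\epsilon_f$ in $\cO(1+(KD^{p+1}/\epsilon_f)^{2/(3p+1)})$ iterations. Each iteration uses one oracle call, one gradient and $\cO(n)$ operations. Lemma~\ref{lem:prox} supplies the oracle with $K=13L$. If $\|\nabla f(x)\|(D+\|x-x_0\|)\le\epsilon_f$ at a query point, we return that point, which is accurate enough by convexity. Otherwise $1/\|\nabla f(x)\|\le2B^2$, and the call costs $\cO(W_p(B))$.

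(ii) While $\|\nabla f(x)\|>\epsilon_f$, apply Lemma~\ref{lem:prox} to the convex function $f+\frac\mu2\|\cdot-x\|^2$ and move to $x+s$. With $t=\|s\|$, its convexity and \eqref{eq:ms}--\eqref{eq:move} give
\[
f(x)-f(x+s)\ge\tfrac\mu2t^2+Lt^{p+1},\qquad\|\nabla f(x+s)\|\le\mu t+20Lt^p.
\]
Unless the method stops at $x+s$, either $\mu t\ge\epsilon_f/2$ or $Lt^p\ge\epsilon_f/40$. The decrease is then at least $\epsilon_f^2/(8\mu)$ or $L^{-1/p}(\epsilon_f/40)^{(p+1)/p}$, respectively. The decreases sum to at most $f(x_0)-f_{\rm low}$.
\end{proof}

\begin{remark}
For fixed $\mu>0$, the bound in (ii) has the order $\epsilon_f^{-2}$ found in \cite{cz}, with constants that do not depend on $n$. For $\mu\le L^{1/p}\epsilon_f^{(p-1)/p}$, it has the order $\epsilon_f^{-(p+1)/p}$ of \cite{birgin}. The new content of Theorem~\ref{thm:outer} is the operation count.
\end{remark}

\section{Numerical Values and Sharpness of the Theoretical Bounds}
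\label{sec:values}

The function $\omega(a,b,c)$ is symmetric and convex \cite{lotti}. Splitting a matrix into blocks gives $\omega(a+j,b,c)\le j+\omega(a,b,c)$. We also use two bounds from \cite[Table~3]{legall}:
\[
\omega(5,1,1)\le6.157233,\qquad\omega(1,1,0.55)\le2.067488.
\]

\begin{corollary}\label{cor:values}\textbf{(Size of the exponent)}
Let $p\ge4$ be even and $\zeta=\omega(p-1,1,1)-p$. Then
\[
\theta_p\le p+\min\Big\{0.1125,\ \frac{\zeta}{1+2\zeta}\Big\}.
\]
\end{corollary}

\begin{proof}
The point $(3,1,0.775)$ is the midpoint of $(5,1,1)$ and $(1,1,0.55)$. Hence $\omega(p-1,1,0.775)\le(p-4)+4.1124$, and $\theta_p(0.775)\le p+0.1125$. Since $\omega(p-1,1,0)=p$, convexity also gives $\omega(p-1,1,\beta)\le p+\beta\zeta$. Take $\beta=1/(1+2\zeta)$ if $\zeta>0$, and let $\beta\to1$ if $\zeta=0$.
\end{proof}

\begin{table}[h]
\centering
\caption{\small Upper bounds on the exponent of $n$, ignoring logarithmic factors.}
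\begin{tabular}{l|ccc}
\hline
 &$p=4$&$p=5$&$p=6$\\
\hline
Minimization by cutting planes \cite{jlsw}&5&6&7\\
One change of basis in the tensor \cite{legall}&4.200&5.172&6.158\\
Minimization by Theorems~\ref{thm:odd} and~\ref{thm:even}&4.113&5&6.113\\
\hline
\end{tabular}
\end{table}

The exponent $p$ cannot be improved.

\begin{theorem}\label{thm:lower}\textbf{(Lower bound)}
For each $p\ge3$ there is $c>0$ with the following property. Let $n\ge p$ and $\epsilon=cn^{1-p}$. Suppose that an algorithm returns an $\epsilon$-minimizer with probability at least $2/3$ for every convex model of order $p$ with $R=8$. Then, on some such model with $\cL=\cO(\log n)$, it reads at least $\frac13\binom np$ coefficients in expectation.
\end{theorem}

\begin{proof}
Let $e=n^{-1/2}(1,\dots,1)^T$. For each set $J$ of $p$ indices, put
\[
m_0(s)=-2e^Ts+\tfrac12\|s\|^2+\tfrac1{p'}\|s\|^{p'},\qquad m_J(s)=m_0(s)+\frac1{2p}\prod_{i\in J}s_i.
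\]
We have $\nabla^2m_0(s)\succeq(1+\|s\|^{p'-2})I\succeq\frac12(1+\|s\|^{p-2})I$. The Hessian of the added term has norm at most $\frac12\|s\|^{p-2}$. All these models are therefore $\frac12$-strongly convex. Their gradients at $0$ have norm $2$, so $R=8$ is valid.

The minimizer of $m_0$ is $e$, whereas $\|\nabla m_J(e)\|=n^{-(p-1)/2}/(2\sqrt p)$. The Hessian of $m_J$ is $\cO(1)$ on the ball of radius $8$, so its minimizer is at distance $\Omega(n^{-(p-1)/2})$ from $e$. An $\epsilon$-minimizer lies within $2\sqrt\epsilon$ of the minimizer. Hence, for small $c$, no point is an $\epsilon$-minimizer of both $m_0$ and $m_J$.

With the same random choices, the runs on $m_0$ and $m_J$ agree unless the coefficient indexed by $J$ is read. On input $m_0$ it must therefore be read with probability at least $1/3$. Summing over $J$ proves the claim.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

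A convex Taylor model of odd order, and in particular an SoS Taylor model of odd order, can be minimized at the cost of reading it logarithmically many times. For even orders, eliminating one random subspace gives the exponent $p+0.113$. Our exponent $\theta_p$ equals $p$ if $\omega(p-1,1,1)=p$, but we do not know whether nearly linear time is possible unconditionally for even $p$. The bounds concern dense convex models and exact arithmetic. We have not analyzed bit complexity or run experiments, and the constants obtained from Lemma~\ref{lem:poly} are large. A practical implementation would need to estimate them adaptively.

\appendix

\section{Proof of Lemma~\ref{lem:cost}}
\label{app:cost}

Contracting a tensor of order $j$ with a vector in one mode, or with a matrix in two modes, costs $\cO(n^j)$. The coefficients of $T(s+h)$ come from a bounded number of contractions with $s$. They include $T(s)$ and $\nabla T(s)$.

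Let $\Sigma=CC^T$. Odd moments of $Cg$ vanish. For a symmetric tensor $\mathcal T$, Wick's formula says that $\E\,\mathcal T[Cg]^{2j}$ is $(2j-1)!!$ times the contraction of $\mathcal T$ with $j$ copies of $\Sigma$. The contributions of $T$ to $\ell$ and $H$ therefore cost $\cO(n^p)$.

For $j=p'/2$ we have
\[
\nabla Q^j=jQ^{j-1}\nabla Q,\qquad\nabla^2Q^j=jQ^{j-1}\nabla^2Q+j(j-1)Q^{j-2}\nabla Q\nabla Q^T.
\]
Expand $Q$ about $s$ and apply Wick's formula to $Q^j$ and to its Hessian. There are boundedly many pairings. Every factor carries at most two indices, so each pairing splits into paths and cycles. These are products, or traces of products, of boundedly many copies of $\Sigma$, $\nabla^2Q$ and $\nabla Q(s)$. They cost $\cO(n^3)$, and $p\ge3$. \qed

\section{Proof of Lemma~\ref{lem:acc}}
\label{app:acc}

Along a line with unit speed, let $u$ be the derivative of $\log(1+\Psi-\Psi_*)$. The hypothesis gives $u'\le\lambda-u^2$. If $u<-\sqrt\lambda$ at some point, then $u$ tends to $-\infty$ in finite time, which is impossible. Reversing the line gives $|u|\le\sqrt\lambda$. This proves the first claim.

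Let $\gamma=1/(1+4\rho\sqrt\lambda)$ and $N=\lceil3/(\gamma\tau)\rceil$, and let $\mathrm{proj}$ be the projection onto the ball of radius $\rho$. Starting from $x_0=v_0=0$, iterate
\[
y_j=(1-\gamma)x_j+\gamma v_j,\qquad v_{j+1}=\mathrm{proj}\Big(v_j-\frac{\tilde g_j}{8\lambda\gamma}\Big),\qquad x_{j+1}=(1-\gamma)x_j+\gamma v_{j+1},
\]
where $\tilde g_j$ is the approximate gradient at $y_j$. All these points lie in the ball. Let $w_*$ be a minimizer in the ball, and write $E_j=\Psi(x_j)-\Psi_*$ and $d_j=\|v_j-w_*\|$.

Suppose that $E_j\le3$. The segment $[y_j,x_{j+1}]$ lies within distance $2\gamma\rho\le1/(2\sqrt\lambda)$ of $x_j$. By the first claim, $\nabla^2\Psi\preceq4e^{1/2}\lambda I\preceq8\lambda I$ on this segment. Taylor's theorem at $y_j$ and convexity give
\[
E_{j+1}\le(1-\gamma)E_j+\gamma\nabla\Psi(y_j)^T(v_{j+1}-w_*)+4\lambda\gamma^2\|v_{j+1}-v_j\|^2.
\]
The optimality condition of the projection gives
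\[
\tilde g_j^T(v_{j+1}-w_*)\le4\lambda\gamma\big(d_j^2-d_{j+1}^2-\|v_{j+1}-v_j\|^2\big).
\]
Replacing $\tilde g_j$ by $\nabla\Psi(y_j)$ changes the left side by at most $\tau/4$. Hence
\[
E_{j+1}\le(1-\gamma)E_j+4\lambda\gamma^2(d_j^2-d_{j+1}^2)+\gamma\tau/4.
\]
We have $E_0\le1$, $4\lambda\gamma^2d_0^2\le1/4$ and $\gamma\tau N\le4$. Summing, and using induction on $J\le N$ to keep $E_J\le3$, we obtain
\[
E_J+\gamma\sum_{j<J}E_j\le1+\tfrac14+1\le3.
\]
By convexity, $\bar w=N^{-1}\sum_{j<N}x_j$ satisfies $\Psi(\bar w)-\Psi_*\le3/(\gamma N)\le\tau$. \qed

\end{document}
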